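# How Many Alternations Does Hybrid Private Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the hybrid model of differential privacy, a trusted curator holds a small sample and a large population of agents responds under local privacy. Together they can solve tasks that neither can solve alone, and some tasks require one side to speak before the other. Whether further alternations between the two sides help has remained open. We show that every additional alternation increases what can be learned. For each $R$, we give a class of decision lists that is PAC learnable in $R$ phases, in polynomial time, with pure privacy and under every distribution. If a phase is removed, or the other side starts, a learner with a small curator needs exponentially many agents. This holds under approximate privacy, with unlimited communication and computation, and with unlimited interaction among the agents. We also determine how far the hierarchy extends. At polynomial cost in samples, every purely private protocol with $m$ curator records from a domain $\mathcal X$ can be simulated in $O(m\log|\mathcal X|)$ phases. Some tasks with $\log|\mathcal X|=\mathrm{polylog}(m)$ need $m/\mathrm{polylog}(m)$ phases.

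## 1 Introduction

Models trained on personal data can leak that data, and differential privacy (DP) [DMNS06] is the standard way to limit the leakage. Its cost depends on whom the users trust. A central curator who sees raw records can learn a parity on $d$ bits from $O(d)$ examples. If every user randomizes their own record, as in the local model, the same task takes $2^{\Omega(d)}$ examples [KLN+11]. However, a curator may be able to recruit only a few users.

The hybrid model [AKZ+17] combines the two resources: $m$ users entrust their records to a curator, and $n\gg m$ further users, called agents, take part under local privacy. Beimel, Korolova, Nissim, Sheffet and Stemmer [BKN+20] proved that the combination is stronger than either part. They also gave tasks that require the two sides to interact. Those tasks are solved with a single hand-off, in which one side computes something and the other uses it.

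This leaves a basic design question unanswered. Can a hybrid learner always be organized into two or three stages, or must it sometimes return to the curator again and again? Call a stretch of the protocol in which only one side speaks a *phase*. If the curator's sample were public, two phases would always suffice, because the curator could publish it at the start. Any need for more phases must therefore come from privacy itself. To our knowledge, no task was known to require three.

| Phases available | Sample sizes |
|---|---|
| $R$, in the right order | $m=\mathrm{poly}(d)$ and $n=\mathrm{poly}(K)$ suffice |
| $R$ in the opposite order, or fewer than $R$ | $m=\Omega(\sqrt K)$ or $n=\Omega(2^{d/2})$ is necessary |

*Table 1: Learning decision lists with $R$ blocks over $\mathbb F_2^d\times[K]$, for fixed $R$, constant $\varepsilon$ and small constant error (Theorem 2.3).*

In this paper we show that no fixed number of phases suffices. Our tasks contain a sequence of keys of two kinds. An *affine key* is easy for the curator to find by linear algebra, but is invisible to the agents. A *table key* is easy for the agents to find by counting, but is too large for the curator's sample. The two kinds alternate, and each key becomes detectable only when its predecessor is known.

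The main obstacle in the analysis is that a message can outlive its phase. The curator might release a summary that is meaningless now, but that reveals a later key once the agents have found the next table. Both sides may also reuse their records in every phase. We show that privacy makes such summaries useless, and that reuse does not help.

**Main contributions:** In Section 2 we prove a strict hierarchy for distribution-free PAC learning (Theorem 2.3 and Table 1). When $K$ is a sufficiently large polynomial in $d$, losing one phase raises the number of agents from polynomial to exponential in $d$. We then give a task with a fixed marginal on which the number of necessary phases is nearly linear in the curator's sample size (Theorem 2.4). On that task, $R$ phases recover the target exactly, while $R-1$ phases cannot reach error $0.49$.

In Section 3 we prove a converse. Every purely private hybrid protocol can be compressed to $O(m\log|\mathcal X|)$ phases, however many agents and phases it originally used (Theorem 3.1). For records of polylogarithmic length, the worst-case number of phases is therefore $\tilde\Theta(m)$.

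### 1.1 Other Related Work

The closest work is [BKN+20]. Mean estimation in the hybrid model is studied in [ADK20]. The device of joining two subproblems, each hard for one data source, so that solving the first exposes the second, appears in [BKN+20] and, for public and private data, in [GHN+23].

Interaction within the local model is better understood. Kasiviswanathan et al. [KLN+11] separate one round from two using a masked parity. Daniely and Feldman [DF19] show that decision lists cannot be learned efficiently by non-interactive local protocols. Joseph, Mao and Roth [JMR20] separate $k$ rounds from $k+1$ rounds of sequential interaction, by reduction from the communication complexity of pointer chasing [NW93]. In our setting, all rounds among the agents fit in a single phase, and communication is unrestricted.

Our proofs use the variance argument for statistical queries [BFJ+94] and a comparison that changes one record at a time, as in [CU21]. Our decision list learner uses the private span algorithm of Kaplan et al. [KMM+25]. The compression theorem maintains a public proxy distribution under a relative entropy potential, as private multiplicative weights does [HR10].

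### 1.2 Background on differential privacy and the hybrid model

Records come from a finite set $\mathcal X$ with $|\mathcal X|\ge2$. For a distribution $P$ and a function $f$, we write $Pf=\mathbb E_{x\sim P}f(x)$.

**Definition 1.1 (Differential privacy [DMNS06]).** An algorithm $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(S)\in E]\le e^\varepsilon\Pr[M(S')\in E]+\delta$ for all events $E$ and all inputs $S,S'$ that differ in one record. The case $\delta=0$ is called *pure*.

**Definition 1.2 (Hybrid protocol).** In an $(m,n)$-protocol, a curator holds $S\in\mathcal X^m$ and agent $i\in[n]$ holds $x_i\in\mathcal X$. The parties have independent private coins and write messages from a countable set on a public board. Public coins are also written on the board. The board determines who writes next and when the protocol ends, and the output is a function of the final board. The protocol is *$(\varepsilon,\delta)$-private* if the board is an $(\varepsilon,\delta)$-DP function of the $m+n$ records.

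A *schedule* is an alternating word $\sigma\in\{\mathsf C,\mathsf A\}^R$. A protocol has schedule $\sigma$ if it runs in $R$ consecutive, possibly empty phases, whose ends are marked on the board. Only the curator writes in a $\mathsf C$ phase, and only agents write in an $\mathsf A$ phase. Public coins may be drawn at any time, and a party may write any number of times.

Let $\bar\sigma$ be the schedule of the same length with the opposite first letter. Every shorter schedule is a subsequence of $\bar\sigma$. A lower bound for $\bar\sigma$ therefore covers all protocols with fewer than $R$ phases.

As in any communication protocol, the probability that the board begins with $\tau$ factors as
$$\rho(\tau)\,c(\tau,S)\prod_{i=1}^n a_i(\tau,x_i).\tag{1}$$
Here $\rho$ accounts for public coins. Each other factor is the probability that one party writes the messages attributed to it in $\tau$, when shown the preceding messages.

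In a learning problem, all records are i.i.d. labeled examples from an unknown distribution $D$. A protocol *learns a class to error $\alpha$* if its hypothesis has expected error at most $\alpha$ under every $D$ that is labeled by a member of the class.

Our upper bounds use three known tools. In each, the records are i.i.d. from $D$, $\varepsilon\le1$, privacy is $(\varepsilon,0)$, and the guarantee holds with probability at least $1-\beta$.

**Lemma 1.3 (Randomized response; see [KLN+11]).** The means of $k$ functions $\mathcal X\to[-1,1]$ can be estimated to within $\zeta$ in one round by $O(k\log(2k/\beta)/(\varepsilon\zeta)^2)$ agents.

**Lemma 1.4 ([KLN+11]).** Given $O((d+\log(2/\beta))\log(2/\beta)/\varepsilon)$ examples labeled by a parity on $d$ bits, a curator can find a parity with error at most $1/4$ in polynomial time.

**Lemma 1.5 ([BLR13]).** Let $\mathcal F$ be a finite family of functions $\mathcal X\to[0,1]$. Given $\mathrm{poly}(\log|\mathcal X|,\log|\mathcal F|,1/\gamma,1/\varepsilon,\log(1/\beta))$ records, a curator can release a synthetic dataset whose empirical distribution $\hat D$ satisfies $|\hat Df-Df|\le\gamma$ for all $f\in\mathcal F$.

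## 2 Necessity of alternation

We first treat distribution-free learning with a fixed number of phases. Section 2.4 treats schedules whose length grows with the curator's sample.

### 2.1 Learning decision lists

An instance is a pair $(z,u)\in\mathbb F_2^d\times[K]$, and we call $u$ its *cell*. There are two kinds of rules:

- A *parity rule* has the form "if $\langle s,z\rangle=1$, output $b$".
- A *table rule* has the form "if $u\in W$, output $b$", where $W\subseteq[K]$ is arbitrary.

A decision list returns the output of its first rule that fires, and returns $0$ if none does.

For a schedule $\sigma$ of length $R$, let $\mathcal H_\sigma$ be the class of lists made of $R$ consecutive blocks of any length. Block $t$ consists of parity rules if $\sigma_t=\mathsf C$, and of table rules if $\sigma_t=\mathsf A$. The natural learner handles one block per phase. We will show that it cannot be shortened.

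### 2.2 Construction

We start from a distribution in which each coordinate looks uniform until its immediate predecessor is revealed. Let $G$ be $\mathbb F_2$ or $\mathbb F_2^2$.

**Definition 2.1.** Let $\pi$ be the law of $(o,g_1,\dots,g_R)$, where $g_t\in G$ and $o$ takes finitely many values. We call $\pi$ *chained* if, for every $t\ge2$, the coordinate $g_t$ is uniform and independent of $(o,g_1,\dots,g_{t-2})$.

**The masked distribution:** Draw independent keys $\kappa_1,\dots,\kappa_R$. If $\sigma_t=\mathsf C$, then $\kappa_t$ is a uniformly random affine map from $z\in\mathbb F_2^d$ to $G$. If $\sigma_t=\mathsf A$, it is a uniformly random function from $u\in[K]$ to $G$. In both cases we write $\kappa_t(z,u)$.

To sample a record from $D=D_\kappa$, draw uniform $z$, uniform $u$ and $(o,g)\sim\pi$, independently, and output
$$(z,u,o,v_1,\dots,v_R),\qquad v_t=g_t+\kappa_t(z,u).$$
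For $0\le j\le R$, let $D_j$ be the same distribution with $v_{j+1},\dots,v_R$ replaced by fresh uniform elements. It depends only on $\kappa_1,\dots,\kappa_j$, and
$$\mathbb E[D\mid\kappa_1,\dots,\kappa_j]=D_j.\tag{2}$$

**A chained law for decision lists:** Take $G=\mathbb F_2^2$, and write $e_0=(1,0)$ and $e_1=(0,1)$. Block $t$ of the target list will output $0$ if the first bit of $g_t$ is $1$. Otherwise it will output $1$ if the second bit is $1$.

Let $o=y$ be a uniform label. Independently, draw a firing time $F\in[R]$ with $\Pr[F>t]=4^{-t}$ for $0\le t<R$. Set $g_t=0$ for $t<F$, and set $g_F=e_y$. The list then outputs $y$, whatever the later coordinates are.

We use the next coordinate to cancel the bias that this creates. For $t<R$, let $\lambda_{t,y}$ be the law of $g_{t+1}$ given $y$ and $F>t$. This law is already determined and is supported on $\{0,e_y\}$. If $F<R$, draw $g_{F+1}$ from
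$$\nu_{F,y}=\tfrac43\,\mathrm{Unif}(G)-\tfrac13\,\lambda_{F,y}.$$
This is a probability distribution because $|G|=4$. All coordinates after $F+1$ are fresh and uniform.

To see that this law is chained, fix $t\ge2$ and condition on $(y,g_1,\dots,g_{t-2})$. If one of these $g$'s is nonzero, then $F\le t-2$ and $g_t$ is fresh. Otherwise we have conditioned exactly on $y$ and $F>t-2$. In that case $g_t$ has law $\frac34\nu_{t-1,y}+\frac14\lambda_{t-1,y}=\mathrm{Unif}(G)$.

### 2.3 Analysis

Both of our lower bounds come from the next proposition, which says that the last key is out of reach under the schedule $\bar\sigma$.

**Proposition 2.2.** Let $\pi$ be chained. Run an $(\varepsilon,\delta)$-private $(m,n)$-protocol with schedule $\bar\sigma$ on i.i.d. records from $D_\kappa$, and let $\Pi_\kappa$ be the law of its board. Put
$$\eta=e^\varepsilon\left(\frac{2m}{\sqrt K}+\frac{n}{2^{d/2}}\right)+(m+n)\delta.$$
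There is a law $\Pi'_\kappa$, depending only on $\kappa_1,\dots,\kappa_{R-1}$, such that
$$\mathbb E_\kappa\,\mathrm{TV}(\Pi_\kappa,\Pi'_\kappa)\le6\sqrt{R\eta}.$$

**Theorem 2.3.** Let $\sigma$ be a schedule of length $R\ge1$, and let $d\ge2R+2$ and $K\ge4^R$.

1. Suppose an $(\varepsilon,\delta)$-private $(m,n)$-protocol with schedule $\bar\sigma$ learns $\mathcal H_\sigma$ to error $4^{-R}$, and $(m+n)\delta\le2^{-12R}$. Then
$$m\ge e^{-\varepsilon}2^{-15R}\sqrt K\qquad\text{or}\qquad n\ge e^{-\varepsilon}2^{-15R}\,2^{d/2}.$$
2. For all $\alpha,\varepsilon\in(0,1]$, there is a polynomial-time $(\varepsilon,0)$-private protocol with schedule $\sigma$ that learns $\mathcal H_\sigma$ to error $\alpha$, with
$$m=\mathrm{poly}(R,d,1/\alpha,1/\varepsilon),\qquad n=\mathrm{poly}(R,K,1/\alpha,1/\varepsilon).$$
It outputs a member of $\mathcal H_\sigma$, and each agent writes once.

Thus $R$ phases are strictly stronger than $R-1$, and the two schedules of each length are incomparable. Full proofs are in Appendix B.

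*Proof sketch.* Number the phases of $\bar\sigma$ from $0$ to $R-1$, so that phase $j\ge1$ belongs to side $\sigma_j$. That side cannot remove the masks $\kappa_{j+1},\kappa_{j+3},\dots$, which are of the wrong kind for it. Since $\pi$ is chained, the coordinates $j+2,j+4,\dots$ then look uniform as well. So this side behaves almost identically on $D$ and on $D_j$, provided that the other side holds data from $D_{j-1}$.

We prove this comparison in total variation *given all the keys*, which rules out summaries that become useful later. The factorization (1) then lets us transfer it to the real execution, one phase at a time. The final board is nearly independent of $\kappa_R$, and labels with $F=R$ cannot be predicted without that key.

For the upper bound, the learner peels off one block per phase. It may mislabel a small mass, but it never leaves undecided an instance on which the current target block fires. Errors therefore add across blocks and do not compound. ∎

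### 2.4 Long schedules

The error threshold in Theorem 2.3 decreases with $R$. Fixing the marginal removes this dependence.

Let $\kappa_t$ be an affine function $\mathbb F_2^d\to\mathbb F_2$ if $\sigma_t=\mathsf C$, and a table $[K]\to\mathbb F_2$ if $\sigma_t=\mathsf A$. Put $\kappa_0=0$. In the *chain task*, an instance is $(i,z,u)$ with independent components, where $z$ and $u$ are uniform. The index $i$ is set to $R$ with probability $0.99$ and is otherwise uniform on $[R]$. The label is
$$y=\kappa_{i-1}(z,u)+\kappa_i(z,u).$$

**Theorem 2.4.** There is an absolute constant $c_0>0$ such that the following hold for every schedule $\sigma$ of length $R$ and all $d,K\ge1$.

1. Suppose an $(\varepsilon,\delta)$-private $(m,n)$-protocol with schedule $\bar\sigma$ has expected error at most $0.49$ on the chain task for all keys, and $(m+n)\delta\le c_0/R$. Then
$$m\ge c_0e^{-\varepsilon}\sqrt K/R\qquad\text{or}\qquad n\ge c_0e^{-\varepsilon}2^{d/2}/R.$$
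2. For $\varepsilon\le1$, a polynomial-time $(\varepsilon,0)$-private protocol with schedule $\sigma$ recovers all keys with probability at least $0.99$, using $m=\tilde O(Rd/\varepsilon)$ and $n=\tilde O(R^3K^3/\varepsilon^2)$.

Take $\varepsilon=1$, $K=2^{\lceil\log^2R\rceil}$ and $d=\lceil\log^3R\rceil$. The protocol in part 2 then has $m=R\,\mathrm{polylog}(R)$ and $n=2^{O(\log^2R)}$, and records have $\mathrm{polylog}(R)$ bits. By part 1, no polynomial increase in $m$ and $n$ can save a phase. So $m/\mathrm{polylog}(m)$ phases can be necessary.

**Size of the gap:** Both alternatives in part 1 are needed, and both are optimal up to polynomials. A curator with $\mathrm{poly}(R,d,K,1/\varepsilon)$ records can run the whole protocol of part 2 alone. A population of $2^{O(d)}\mathrm{poly}(R,K,1/\varepsilon)$ agents can also work alone, by estimating the error of every candidate for each affine key.

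## 3 Sufficiency of nearly linearly many phases

A protocol may consult the curator after every agent's message, so its number of phases can be far larger than $m$. Under pure privacy, most of those phases can be removed.

**Theorem 3.1.** Let $\mathcal P$ be an $(\varepsilon,0)$-private $(m,n)$-protocol with $\varepsilon\le1$ and any number of phases, and let $\beta\in(0,1)$. There is an $(\varepsilon,0)$-private $(m',n')$-protocol with $O(m\log|\mathcal X|/\beta^2)$ phases, where
$$m'=\mathrm{poly}(m,\log|\mathcal X|,1/\beta,1/\varepsilon),\qquad n'=n\cdot\mathrm{poly}(m,\log|\mathcal X|,1/\beta).$$
On i.i.d. records from any $D$, its output is within total variation $\beta$ of the output of $\mathcal P$.

The new curator's size does not depend on $n$. Theorem 2.4 shows that the dependence of the number of phases on $m$ is optimal up to logarithmic factors. The proof is in Appendix C.

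*Proof sketch.* We maintain a public guess $P$ for $D$. In one phase, the agents run many copies of $\mathcal P$ against a simulated curator whose data come from $P$. In the next, the real curator releases enough statistics to determine how likely those boards would have been with its own data. We then project $P$, in relative entropy, onto the distributions that agree with these statistics.

If the simulation was inaccurate, then $m$ samples distinguish the old guess from the new one. The projection must then have moved by $\Omega(\beta^2/m)$ in relative entropy, which can happen only $O(m\log|\mathcal X|/\beta^2)$ times. ∎

## 4 Discussion

The number of alternations is a resource in its own right for hybrid private learning. A design with a fixed number of stages can lose exponentially to a design with one more, even for decision lists.

The lower bounds also apply when the large data source is accessed through statistical queries with adversarial tolerance, since agents can answer such queries by Lemma 1.3. One example is a public corpus accessed only through inexact gradients. Under that form of access, one public stage followed by one private stage does not capture everything that the two sources can do together.

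Some questions remain. Theorem 3.1 assumes pure privacy and is not computationally efficient, and we do not know whether its factor $\log|\mathcal X|$ is needed. We also do not know whether the distribution-free hierarchy holds at an error level independent of $R$, as the hierarchy with a fixed marginal does.

## A Notation Reference

| Notation | Meaning |
|---|---|
| $m,\ n$ | numbers of curator records and of agents |
| $\sigma,\ \bar\sigma,\ R$ | a schedule, its opposite, and their length |
| $\tau$ | board |
| $c,\ a_i$ | factors of the curator and of agent $i$ in (1) |
| $z,\ u$ | vector in $\mathbb F_2^d$ and cell in $[K]$ |
| $g_t,\ \kappa_t,\ v_t$ | hidden coordinate, key and masked coordinate |
| $D_j$ | $D$ with the masked coordinates after $j$ made uniform |
| $D(f\mid z),\ D(f\mid u)$ | conditional means of $f$ under $D$ |
| $(a)_+$ | $\max\{a,0\}$ |

## B Missing Details from Section 2

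### B.1 Proof of Proposition 2.2

Let $\sigma_0$ be the letter opposite to $\sigma_1$, so that $\bar\sigma=\sigma_0\sigma_1\cdots\sigma_{R-1}$. Number the phases $0,\dots,R-1$, and let $\tau_j$ be the board at the end of phase $j$.

Call $\kappa_{j+1},\kappa_{j+3},\dots$ the *$j$-hidden keys*. They are affine if $\sigma_j=\mathsf A$, and they are tables if $\sigma_j=\mathsf C$.

**Lemma B.1.** Fix $z$, $u$ and all keys except the $j$-hidden ones. The average of $D(\cdot\mid z,u)$ over the $j$-hidden keys is $D_j(\cdot\mid z,u)$.

*Proof.* The hidden keys make $v_{j+1},v_{j+3},\dots$ jointly uniform and independent of $(o,g)$. Now apply Definition 2.1 successively with $t=j+2,j+4,\dots$. It shows that $g_{j+2},g_{j+4},\dots$ are jointly uniform and independent of $(o,g_1,\dots,g_j)$. Adding fixed masks preserves this. Hence $(v_{j+1},\dots,v_R)$ is uniform and independent of $(o,v_1,\dots,v_j)$. ∎

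Let $w_j(\tau_j;P)$ be the product of the factors in (1) that belong to side $\sigma_j$, averaged over i.i.d. records from $P$. We assign each public coin to the side in whose phase it is drawn. The other side writes nothing during phase $j$. So if side $\sigma_j$ has data from $P$ and the other side has data from $Q$, the law of $\tau_j$ is
$$\Pi_j[P,Q](\tau_j)=w_j(\tau_j;P)\,w_{j-1}(\tau_{j-1};Q),\tag{3}$$
where $w_{-1}=1$. This identity allows arbitrary reuse of records and private coins. Put $D_{-1}=D_0$ and
$$\Delta_j=\mathrm{TV}\big(\Pi_j[D,D_{j-1}],\ \Pi_j[D_j,D_{j-1}]\big).$$

**Lemma B.2.** For $0\le j\le R-1$, we have $\mathbb E_\kappa\Delta_j\le\eta$.

*Proof.* We use two elementary facts. First, for any laws $\mu,\mu'$,
$$\mathrm{TV}(\mu,\mu')=\mathbb E_{\tau\sim\mu}\big(1-\mu'(\tau)/\mu(\tau)\big)_+.$$
Second, suppose $\ell\ge0$ and $D_j\ell=1$, and put $f=\min\{e^{-\varepsilon}\ell,1\}$. Since $\ell=e^\varepsilon f+(\ell-e^\varepsilon)_+$,
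$$(1-D\ell)_+\le D_j(\ell-e^\varepsilon)_++e^\varepsilon|Df-D_jf|.\tag{4}$$
Throughout the proof, fix all keys except the $j$-hidden ones. This fixes $D_j$ and $D_{j-1}$.

**Case $\sigma_j=\mathsf A$.** Let $\mu=\Pi_j[D_j,D_{j-1}]$. For $\tau$ in its support, define
$$\ell_{i,\tau}(x)=\frac{a_i(\tau,x)}{\mathbb E_{x'\sim D_j}a_i(\tau,x')}.$$
By (1), and because $(1-\prod_i b_i)_+\le\sum_i(1-b_i)_+$ for nonnegative $b_i$,
$$\Delta_j=\mathbb E_{\tau\sim\mu}\Big(1-\prod_iD\ell_{i,\tau}\Big)_+\le\sum_i\mathbb E_{\tau\sim\mu}(1-D\ell_{i,\tau})_+.$$
The quantity $\mu(\tau)\ell_{i,\tau}(x)$ is the probability of $\tau$ when agent $i$'s record is set to $x$. Privacy therefore gives $\mathbb E_{\tau\sim\mu}(\ell_{i,\tau}(x)-e^\varepsilon)_+\le\delta$ for every $x$. This bounds the expectation of the first term in (4) by $\delta$.

For the second term, note that $\tau\sim\mu$ is independent of the hidden keys, so we may treat $f$ as fixed. Write $Df=2^{-d}\sum_zD(f\mid z)$. The summand for $z$ depends only on the values of the hidden keys at $z$. Values of a random affine map at two distinct points are independent, so the summands are pairwise independent. They lie in $[0,1]$, and Lemma B.1 gives them means $D_j(f\mid z)$. Thus $\mathbb E|Df-D_jf|\le\frac12\,2^{-d/2}$, and
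$$\mathbb E\Delta_j\le n\big(\delta+e^\varepsilon2^{-d/2}\big)\le\eta.$$

**Case $\sigma_j=\mathsf C$.** Let $M$ map the curator's records to $\tau_j$, with the agents' records drawn from $D_{j-1}$. It is $(\varepsilon,\delta)$-DP and does not depend on the hidden keys.

Change the laws of the curator's records from $D_j$ to $D$, one at a time. In step $i$, let $S$ denote the other $m-1$ records. Of these, $i-1$ come from $D$ and the rest from $D_j$. Let $M_S(x)$ be the law of the output when record $i$ is $x$, and let $\mu_S=\mathbb E_{x\sim D_j}M_S(x)$. For $\tau$ in the support of $\mu_S$, put $\ell_{S,\tau}(x)=M_S(x)(\tau)/\mu_S(\tau)$.

By convexity, the total variation incurred in step $i$ is at most
$$\mathbb E_S\,\mathbb E_{\tau\sim\mu_S}(1-D\ell_{S,\tau})_+.$$
Apply (4). Privacy again bounds the expectation of the first term by $\delta$.

For the second term, condition on $S$, on $\tau$, and on the hidden table entries at the cells that occur in $S$. This fixes $f$. A record depends on the tables only through its own cell, and $\tau$ depends on the hidden keys only through $S$. So the hidden entries at all other cells remain independent and uniform. Now write
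$$Df-D_jf=\frac1K\sum_{u\in[K]}\big(D(f\mid u)-D_j(f\mid u)\big).$$
The cells in $S$ contribute at most $m/K$ in absolute value. The other summands are independent, have mean zero by Lemma B.1, and have variance at most $1/4$. Hence $\mathbb E|Df-D_jf|\le m/K+1/(2\sqrt K)$. Summing over the $m$ steps gives
$$\mathbb E\Delta_j\le m\delta+e^\varepsilon\Big(\frac{m^2}K+\frac m{2\sqrt K}\Big).$$
This is at most $\eta$ if $m\le\sqrt K$. Otherwise $\eta>1$ and the lemma is trivial. ∎

*Proof of Proposition 2.2.* We may assume $\gamma:=\sqrt{R\eta}\in(0,1]$. Fix the keys, and define the events
$$E_j=\{w_j(\tau_j;D)\le(1+\gamma)\,w_j(\tau_j;D_j)\}.$$
Let $E_{-1}$ be the sure event. Under $\Pi_\kappa$, the law of $\tau_j$ is $\Pi_j[D,D]$. By (3) and the definition of $E_{j-1}$,
$$\Pi_\kappa(E_{j-1}\setminus E_j)\le(1+\gamma)\,\Pi_j[D,D_{j-1}](E_j^c).$$
At every board in $E_j^c$,
$$\Pi_j[D,D_{j-1}]-\Pi_j[D_j,D_{j-1}]\ge\frac\gamma{1+\gamma}\,\Pi_j[D,D_{j-1}].$$
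Summing over $E_j^c$ and combining the last two displays gives
$$\Pi_\kappa(E_{j-1}\setminus E_j)\le(1+\gamma)^2\Delta_j/\gamma\le4\Delta_j/\gamma.$$
By considering the first event that fails, we see that all the $E_j$ hold except with probability $(4/\gamma)\sum_j\Delta_j$.

Let $\Pi'_\kappa=\Pi_{R-1}[D_{R-1},D_{R-2}]$, which depends only on $\kappa_1,\dots,\kappa_{R-1}$. On $E_{R-2}\cap E_{R-1}$, equation (3) gives $\Pi_\kappa\le(1+\gamma)^2\Pi'_\kappa$. On this event, therefore, $\Pi_\kappa-\Pi'_\kappa\le2\gamma\Pi_\kappa$. By Lemma B.2,
$$\mathbb E_\kappa\mathrm{TV}(\Pi_\kappa,\Pi'_\kappa)\le2\gamma+4R\eta/\gamma=6\sqrt{R\eta}.\qquad∎$$

We will use the proposition in the following form. Fix a map from records to labeled examples, and let each party apply it before running a learner with schedule $\bar\sigma$. This preserves both privacy and the schedule. Under $\Pi'_\kappa$, the hypothesis $\hat h$ is independent of $\kappa_R$ given the other keys. Error is linear in the distribution, so (2) shows that in the real execution
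$$\mathbb E\,\mathrm{err}_D(\hat h)\ \ge\ \mathbb E_\kappa\min_h\mathrm{err}_{D_{R-1}}(h)-6\sqrt{R\eta},\tag{5}$$
where the minimum is over all hypotheses.

### B.2 Proof of Theorem 2.3

**Proof of (1):** Use the chained law of Section 2.2, with $d_0=d-2R-1$ and $K_0=\lfloor K/4^R\rfloor$ in place of $d$ and $K$. Map a record to the example with label $y$ and instance
$$\tilde z=\big(z,\,1,\,(v_t)_{t:\sigma_t=\mathsf C}\big),\qquad\tilde u=\big(u,\,(v_t)_{t:\sigma_t=\mathsf A}\big).$$
We pad $\tilde z$ with zeros to length $d$, and encode $\tilde u$ injectively in $[K]$.

Each bit of $g_t=v_t+\kappa_t(z,u)$ is a parity of $\tilde z$ if $\sigma_t=\mathsf C$, and a function of $\tilde u$ if $\sigma_t=\mathsf A$. For every choice of keys, the examples are therefore labeled by a member of $\mathcal H_\sigma$.

The event $F=R$ has probability $4^{-(R-1)}$. On this event $g_1=\dots=g_{R-1}=0$, and under $D_{R-1}$ the coordinate $v_R$ is fresh. So the label is uniform and independent of the instance. Every hypothesis thus has error at least $2\cdot4^{-R}$ under $D_{R-1}$.

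By (5), a learner with error $4^{-R}$ must have $\eta\ge16^{-R}/(36R)\ge2^{-10R}$. On the other hand, $2/\sqrt{K_0}\le2^{3R}/\sqrt K$ and $2^{-d_0/2}\le2^{3R}2^{-d/2}$. If both claimed inequalities failed, we would get $\eta\le3\cdot2^{-12R}<2^{-10R}$, a contradiction. ∎

For part (2) we need a purely private form of the span algorithm of [KMM+25], which we prove for completeness. The stable partition is theirs. The thresholded histogram follows [KKMN09], and the final mixing step is folklore.

**Lemma B.3.** For $\varepsilon,\beta\in(0,1]$, there is a polynomial-time algorithm that maps a sequence of vectors in $\mathbb F_2^d$ to a subspace $V$, with the following properties.

- It is $(\varepsilon,0)$-DP for inputs that differ by at most one insertion and one deletion.
- With probability at least $1-\beta$, the subspace $V$ is contained in the span of the input and contains all but $O\big(d^2(d^2+\log\frac1{\varepsilon\beta})/\varepsilon\big)$ input vectors.

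*Proof.* Discard zero vectors. Let $B_1$ consist of the vectors that are not spanned by their predecessors. Remove them, define $B_2$ in the same way from the remainder, and continue. The subspaces $V_i=\mathrm{span}(B_i)$ form a decreasing chain.

Suppose that one nonzero vector is inserted. The new $B_1$ is contained in the old $B_1$ together with that vector. If the rank increases, the remainder is unchanged, and so are all later subspaces. Otherwise $V_1$ is unchanged and the remainder gains exactly one vector. By induction, the list $(V_i)$ changes in one entry or gains one entry. So the counts $N(V)=|\{i:V_i=V\}|$ of nonzero subspaces have $\ell_1$-sensitivity at most $4$.

Add to each count independent integer noise $k\in[-\Lambda,\Lambda]$, drawn with probability proportional to $e^{-\varepsilon|k|/8}$. For a suitable $\Lambda=O(\log(2/\delta')/\varepsilon)$, this is $(\varepsilon/2,\delta')$-DP. Output the largest subspace whose noisy count exceeds $\Lambda$, or $\{0\}$ if there is none.

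A zero count never exceeds the threshold. So only the $V_i$ need to be examined, and the output lies in the span of the input. The chain has at most $d$ distinct subspaces larger than the output. Each has count at most $2\Lambda$, and each $B_i$ has at most $d$ vectors. Hence at most $2\Lambda d^2$ vectors are missed.

Finally, with probability $\beta$, replace the output by the span of $d$ uniform vectors. Every subspace now has probability at least $\beta2^{-d^2}$. Take $\delta'=(\varepsilon/2)\beta2^{-d^2}$. The probabilities of any output on neighboring inputs then have ratio at most $e^{\varepsilon/2}+\varepsilon/2\le e^\varepsilon$. ∎

**Proof of (2):** In a parity block, a rule whose vector is spanned by earlier vectors of the block is never the first to fire. Delete such rules and pad with rules that have $s=0$. We may then assume that each parity block has exactly $2d$ rules, with outputs $0,1,0,1,\dots$.

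The learner takes one step for each parity rule and one step for each table block, using fresh records in every step. It builds a public list. Let $U$ be the set of instances on which this list has not yet fired. We maintain the following invariant:

> No target rule processed so far fires at any instance of $U$.

*A parity rule with vector $s$ and output $b$.* Put $\gamma=\alpha/(4dR)$. The curator takes a fresh batch and keeps the examples that lie in $U$ and have label $1-b$. It applies Lemma B.3 to their vectors, with $\beta=\gamma/2$, and obtains $V$. It then appends the rule "if $z\notin V$, output $b$", which is a sequence of at most $d$ parity rules.

By the invariant, every kept vector satisfies $\langle s,z\rangle=0$. So when Lemma B.3 succeeds, $V\subseteq s^\perp$ and the invariant is preserved.

The new error is $\Pr_D[(z,u)\in U,\ y=1-b,\ z\notin V]$. Take a batch of size $\mathrm{poly}(d,1/\gamma,1/\varepsilon)$, large enough that the empirical value of this error is at most $\gamma/2$ when Lemma B.3 succeeds. There are at most $2^{d^2}$ subspaces. By Hoeffding's inequality, a batch of polynomial size also makes the empirical and true values differ by at most $\gamma/2$ for all of them, except with probability $\gamma/2$. So the step adds error at most $\gamma$, except with probability $\gamma$.

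*A table block.* Put $\zeta=\alpha/(4RK)$. By Lemma 1.3, the agents estimate all $2K$ probabilities
$$p(u',b)=\Pr_D[(z,u)\in U,\ u=u',\ y=b]$$
to within $\zeta$, except with probability $\alpha/(2R)$. Call the estimates $\hat p$. For $b=0,1$, append the rule "if $\hat p(u,1-b)\le\zeta$, output $b$".

If the target block outputs $b$ on cell $u$, the invariant gives $p(u,1-b)=0$. One of the new rules then fires on that cell, so the invariant is preserved. Each cell adds error at most $2\zeta$, for a total of at most $\alpha/(2R)$.

After the last block, the target and the learned list both output $0$ on $U$. Each block fails with probability at most $\alpha/(2R)$, and otherwise adds error at most $\alpha/(2R)$. The expected error is therefore at most $\alpha$. Each record is used in one $(\varepsilon,0)$-DP step, and block $t$ is handled in phase $t$. ∎

### B.3 Proof of Theorem 2.4

**Proof of (1):** Take $G=\mathbb F_2$, and let $g_1,\dots,g_R$ be independent uniform bits. Draw $i$ independently as in the chain task. Put $o=(i,y')$, where $y'=g_{i-1}+g_i$ and $g_0=0$.

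To see that this law is chained, fix $t\ge2$ and $i$. If $i\notin\{t,t+1\}$, then $y'$ does not involve $g_t$. Otherwise $y'$ is masked by $g_{t-1}$ or $g_{t+1}$, and this bit is independent of $(g_1,\dots,g_{t-2},g_t)$. In both cases $g_t$ is independent of $(y',g_1,\dots,g_{t-2})$.

Map a record to the instance $(i,z,u)$ with label $y'+v_{i-1}+v_i$, where $v_0=0$. Under $D$, this is exactly the chain task. Under $D_{R-1}$, the label is a fresh bit whenever $i=R$, so every hypothesis has error at least $0.495$.

By (5), error at most $0.49$ forces $\eta\ge1/(1200^2R)$. If both claimed inequalities failed, we would have $\eta\le4c_0/R$. This is a contradiction for small enough $c_0$. ∎

**Proof of (2):** Phase $t$ recovers $\kappa_t$. Once $\kappa_{t-1}$ is known, each example with $i=t$ reveals the value $\kappa_t(z,u)=y+\kappa_{t-1}(z,u)$. Such examples have probability at least $1/(100R)$.

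Suppose $\sigma_t=\mathsf A$. For each cell $u'$, the function
$$\mathbf 1\{i=t,\ u=u'\}\,(-1)^{y+\kappa_{t-1}(z,u)}$$
has a mean with sign $(-1)^{\kappa_t(u')}$ and magnitude at least $1/(100RK)$. By Lemma 1.3, $\tilde O(R^2K^3/\varepsilon^2)$ fresh agents find all $K$ signs, except with probability $1/(200R)$.

Suppose $\sigma_t=\mathsf C$. Let $m_0$ be the sample size in Lemma 1.4 for $d+1$ bits, privacy $\varepsilon/2$ and failure probability $1/(200R)$. The curator takes its first $m_0$ examples with $i=t$, pads with dummy examples if necessary, and permutes them at random. It then learns $\kappa_t$ as a parity of $(z,1)$. Distinct affine functions disagree on at least half of the points, so error at most $1/4$ means exact recovery.

By a Chernoff bound, $m=O(Rm_0)$ records provide $m_0$ examples of every index, except with probability $1/200$. The total failure probability is therefore at most $0.01$.

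Replacing one curator record affects the selected examples for at most two indices, and changes each of those multisets by at most one replacement. By composition, the protocol is $(\varepsilon,0)$-private. ∎

## C Missing Details from Section 3

*Proof of Theorem 3.1.* We obtain total variation $12\beta$, and the theorem follows by rescaling $\beta$.

**Likelihoods of boards:** Let $T[Q]$ be the law of the final board of $\mathcal P$ when the curator's records come from $Q$ and the agents' records come from $D$. Our goal is to sample approximately from $T[D]$. By (1), $T[Q](\tau)$ depends on $Q$ only through the factor $c(\tau;Q)=\mathbb E_{S\sim Q^m}c(\tau,S)$.

Under pure privacy, the set of possible boards is the same for all inputs. On such a board, each factor in (1) is positive and changes by a ratio of at most $e^\varepsilon$ when one record changes.

For a possible board $\tau$, define a family $\mathcal F_\tau$ of at most $m|\mathcal X|^{m-1}$ functions as follows. Fix all but one of the curator's records, view $c(\tau,\cdot)$ as a function of the remaining record, and divide by its maximum. These functions take values in $[1/e,1]$.

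Put $\gamma=\beta/(2em)$. Suppose that $|Qf-Q'f|\le2\gamma$ for all $f\in\mathcal F_\tau$. Then $Qf\le(1+\beta/m)Q'f$ for all these $f$, and likewise with $Q$ and $Q'$ exchanged. Changing the laws of the $m$ records one at a time gives
$$|\ln c(\tau;Q)-\ln c(\tau;Q')|\le\beta.\tag{6}$$

**The protocol:** Start with $P$ uniform on $\mathcal X$. Repeat the following steps at most $J=\lceil m\ln|\mathcal X|/\beta^2\rceil+1$ times, with $L$ chosen below.

1. Run $L$ independent copies of $\mathcal P$ with fresh agents. Simulate the curator with public coins, on records drawn from $P$. This is a single $\mathsf A$ phase, and it produces boards $\tau^1,\dots,\tau^L\sim T[P]$.
2. Let $\mathcal F=\bigcup_l\mathcal F_{\tau^l}$. The curator applies Lemma 1.5 to a fresh batch, with accuracy $\gamma$ and failure probability $\beta/J$, and releases $\hat D$.
3. Let $P'$ minimize $\mathrm{KL}(Q\|P)$ over the closed convex set $\mathcal K=\{Q:|Qf-\hat Df|\le\gamma\text{ for all }f\in\mathcal F\}$.
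4. If $\mathrm{KL}(P'\|P)>\beta^2/m$, set $P\leftarrow P'$ and continue. Otherwise run one more copy as in step 1, return its output, and stop.

If the minimum in step 3 is infinite, or if the iterations run out, return an arbitrary output.

There are at most $2J+1$ phases. Each curator record is used in one call to Lemma 1.5. Each agent takes part in one run of $\mathcal P$, and affects the probability of the new board only through its factor $a_i$ in that run. So the protocol is $(\varepsilon,0)$-private.

**Uniform convergence over boards:** Fix an iteration and condition on its guess $P$. For each distribution $Q$, let
$$\phi_Q(\tau)=\big(1-c(\tau;Q)/c(\tau;P)\big)_+\in[0,1].$$
Its mean under $T[P]$ is $\mathrm{TV}(T[P],T[Q])$. The map $a\mapsto(1-e^a)_+$ is $1$-Lipschitz. So by (6),
$$\max_{f\in\mathcal F}|Qf-Q'f|\le2\gamma\quad\Longrightarrow\quad\max_l|\phi_Q(\tau^l)-\phi_{Q'}(\tau^l)|\le\beta.\tag{7}$$

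Let $k=\lceil\gamma^{-2}\ln(2Lm|\mathcal X|^{m})\rceil$. By Hoeffding's inequality and a union bound, every $Q$ agrees on $\mathcal F$, to within $2\gamma$, with the empirical distribution of some $k$ points. By (7), for any fixed boards, the vectors $(\phi_Q(\tau^l))_{l\le L}$ have a $\beta$-cover in the maximum norm of size at most $|\mathcal X|^k$. Symmetrization and Massart's finite class lemma now give
$$\mathbb E\sup_Q\Big|\frac1L\sum_l\phi_Q(\tau^l)-\mathrm{TV}(T[P],T[Q])\Big|\le2\beta+2\sqrt{\frac{2\ln(2|\mathcal X|^k)}L}.$$

Since $k$ grows only logarithmically in $L$, some $L=\mathrm{poly}(m,\log|\mathcal X|,1/\beta)$ makes the right side at most $3\beta$ and also satisfies $e^{-2L\beta^2}\le\beta/J$. By McDiarmid's inequality, the supremum is then at most $4\beta$, except with probability $\beta/J$. This choice of $L$, together with Lemma 1.5, gives the stated bounds on $m'$ and $n'$.

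Except with probability $2\beta$, every iteration has $D\in\mathcal K$ and has the supremum above bounded by $4\beta$. Assume that this holds.

**Termination:** Since $D\in\mathcal K$, the Pythagorean inequality for projections onto convex sets [Csi75] gives
$$\mathrm{KL}(D\|P')\le\mathrm{KL}(D\|P)-\mathrm{KL}(P'\|P).$$
Initially $\mathrm{KL}(D\|P)\le\ln|\mathcal X|$. So the minimum in step 3 is always finite, and each update lowers $\mathrm{KL}(D\|P)$ by more than $\beta^2/m$. The protocol therefore stops within $J$ iterations.

**Accuracy:** When the protocol stops, data processing and Pinsker's inequality give
$$\mathrm{TV}(T[P],T[P'])\le\mathrm{TV}(P^m,P'^m)\le\sqrt{m\,\mathrm{KL}(P'\|P)/2}\le\beta.$$
Both $D$ and $P'$ lie in $\mathcal K$. By (7), the empirical means of $\phi_D$ and $\phi_{P'}$ differ by at most $\beta$. Applying uniform convergence to each of them gives
$$\mathrm{TV}(T[P],T[D])\le\mathrm{TV}(T[P],T[P'])+9\beta\le10\beta.$$
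The last run is a fresh sample from $T[P]$. Adding the failure probability $2\beta$ completes the proof. ∎
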